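# Approximating Capacitated Sum of Radii in Time $2^{\delta k}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study capacitated sum of radii in general metric spaces with arbitrary hard capacities. A recent line of work determined the best ratio achievable in time $f(k)\cdot\mathrm{poly}(n)$: it is $3$, with $f(k)=2^{O(k^2)}$. We show that for larger constant ratios the exponent can be an arbitrarily small multiple of $k$.

For every $\delta\in(0,1/2]$ we give a randomized $O(\log^2(1/\delta))$-approximation algorithm with running time $2^{\delta k}\cdot \mathrm{poly}(n)$. It opens at most $k$ centers and violates no capacity. The parameter $\delta$ may depend on the input. We thus obtain ratio $O((\log\log k)^2)$ in time $2^{k/\log^c k}\cdot\mathrm{poly}(n)$ for every constant $c$, and ratio $O(\log^2 k)$ in polynomial time. For an arbitrary monotone symmetric norm of the radii, the same algorithm has ratio $O(\delta^{-1}\log^4(1/\delta))$ in time $2^{\delta k}\cdot\mathrm{poly}(n)$.

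## 1 Introduction

In the capacitated sum of radii problem, we open at most $k$ facilities in a metric space and assign every client to one of them. A facility $f$ can be opened only once and accepts at most $U_f$ clients. Its radius is the distance to its farthest client, and the objective is the sum of the radii. Without capacities, and with facilities at the clients, the problem has a PTAS [11]. With capacities, the known constant-factor algorithms for general instances are fixed-parameter tractable (FPT) in $k$.

Inamdar and Varadarajan [12] gave the first of these algorithms, for uniform capacities. For non-uniform capacities, the following table shows how the ratio came down. Polynomial factors are omitted, and $\varepsilon>0$ is fixed.

| Reference | Ratio | Running time |
|---|---|---|
| Bandyapadhyay, Lochet and Saurabh [3] | $15+\varepsilon$ | $2^{O(k^2\log k)}$ |
| Jaiswal, Kumar and Yadav [13] | $4+\sqrt{13}+\varepsilon$ | $2^{O(k^3)}$ |
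| Filtser and Gadekar [9] | $3+2\sqrt2+\varepsilon$ | $2^{O(k^2)}$ |
| Feng, Li, Fan, Huang and Feng [8] | $3$ | $2^{O(k^2)}$ |
| This paper | $O(\log^2(1/\delta))$ | $2^{\delta k}$ |

Feng et al. also showed that any constant ratio below $3$ is W[1]-hard.

Much less is known about the time needed for a constant ratio. Jaiswal, Kumar and Yadav [13] proved that, under the Exponential Time Hypothesis, *some* constant ratio requires time $2^{\Omega(k/\mathrm{polylog}\,k)}$. Their algorithm, like the others, makes guesses about every optimal cluster. This raises two questions. Is an exponent linear in $k$ enough? If so, must a constant-factor algorithm pay a fixed amount in the exponent for every cluster?

We answer the first question positively and the second negatively.

### 1.1 Our Results and Techniques

**Theorem 1.** *There is a randomized algorithm that takes a feasible instance of capacitated sum of radii with arbitrary hard capacities and a number $\delta\in(0,1/2]$. It runs in time $2^{\delta k}\cdot\mathrm{poly}(n)$ and returns a feasible solution. With probability at least $1/2$, this solution has cost $O(\log^2(1/\delta))\cdot\mathsf{OPT}$. Neither the polynomial nor the hidden constant depends on $\delta$.*

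Three choices of $\delta$ are worth recording.

- A fixed $\delta$ gives a constant-factor approximation in time $(1+\eta)^k\cdot\mathrm{poly}(n)$, for any fixed $\eta>0$.
- The choice $\delta=\min\{1/2,\log^{-c}k\}$ gives ratio $O((\log\log k)^2)$ in time $2^{k/\log^c k}\cdot\mathrm{poly}(n)$. This is the range of running times addressed by the lower bound of [13]. More generally, any prescribed ratio that tends to infinity with $k$ is attainable, up to a constant factor, in time $2^{o(k)}\cdot\mathrm{poly}(n)$.
- The choice $\delta=\min\{1/2,(\log n)/k\}$ gives ratio $O(\log^2(2+k/\log n))$ in polynomial time.

Our constants are much larger than $3$. We do not obtain a constant ratio in time $2^{o(k)}\cdot\mathrm{poly}(n)$, and the existence of a polynomial-time constant-factor approximation remains open.

To describe the proof, scale the metric so that the average optimal radius is about $1$. Fix a threshold $\Delta$ slightly larger than $1/\delta$. Only $O(k/2^j)$ clusters have radius about $2^j$. We can therefore spend $O(j)$ guessed bits on each such cluster when $2^j>\Delta$. The remaining clusters may be almost all of them, and on these we cannot afford even one bit each.

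The first difficulty is to locate the clusters. A cluster inside a much larger ball may be needed only to reduce that ball's load, so coverage does not reveal its position. As in [3, 13, 9], we either find such a cluster or replace it with another ball containing enough clients. For large clusters, we arrange this search so that all its decisions have a short description (Section 2). For small clusters, we build trees of greedy nets, keep a default number of children at each node, and guess only where the default is too small (Section 3). The result is a set of $k\cdot 2^{O(\log^2\Delta)}$ candidate locations that is close to every cluster of a good solution.

The second difficulty is to choose among the candidates, since naming a subset of them is already too expensive. We run a random hierarchical partition only up to the scale at which the candidates become dense, so its distortion does not depend on $k$. Above that scale, the instance consists of few groups. An exchange argument shows that the facilities serving clients outside their group can be taken to be its highest-capacity facilities. It then suffices to guess a few counts per group and to solve each group by dynamic programming (Section 4).

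The same analysis controls individual radii, which gives a result for other objectives, including all $L_p$ norms.

**Theorem 2.** *Let the objective be a monotone symmetric norm of the radii that can be evaluated in polynomial time. With the same input assumptions, running time and success probability as in Theorem 1, one can find a feasible $O(\delta^{-1}\log^4(1/\delta))$-approximate solution.*

### 1.2 Preliminaries

An instance consists of clients $P$, facilities $F$, integer capacities $U_f\ge0$, a metric $d$, and an integer $k\le |F|$. Let $n=|P|+|F|$. We treat clients and facilities as distinct points and allow distance zero between points. This includes the model of [13], where every location is both a client and a facility. We write $B(v,R)$ for the set of all points within distance $R$ of $v$.

A *cluster* is an open facility, called its center, together with its clients. It *lies in* a set if its center and all its clients do. Radius vectors are padded with zeros to length $k$. A *power of two* means $2^j$ for an integer $j\ge0$.

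We can test whether the optimum is zero by opening facilities in order of capacity at each location. Assume it is positive. Fix an optimal solution with nonempty clusters $(o_i,C_i)$ and radii $r_i^\star$. The largest radius is an input distance. After trying $O(n^2\log(2k))$ scalings, we may therefore assume
$$k/2\le\sum_i r_i^\star\le k .$$
Let $\rho_i$ be the smallest power of two that is at least $r_i^\star$. Cluster $i$ has *class* $j$ if $\rho_i=2^j$. Then
$$\rho_i\le 2r_i^\star+1,\qquad \sum_i\rho_i\le3k. \tag{1}$$
In particular, at most $3k/2^j$ clusters have class at least $j$. In Sections 2 and 3, a cluster keeps its index and class when we modify it.

For a facility $y$, define
$$P_j(y)=P\cap B(y,2^j),\qquad \mathrm{fill}_j(y)=\min\{U_y,|P_j(y)|\}.$$
An optimal cluster of class $j$ satisfies $\mathrm{fill}_j(o_i)\ge|C_i|\ge1$.

Fix an integer $J\ge3$ and let $\Delta=2^J$. A cluster is *large* if its class exceeds $J$, and *small* otherwise. To *guess* an object means to try all its possible values. A guess is *cheap* if there are $2^{O(kJ^4/\Delta)}$ values. A constant number of cheap guesses together form a cheap guess. We discard any branch that exceeds a stated size bound or cannot execute a step.

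**Lemma 1.**

(a) *For real $M,t>0$, the number of multisets of size at most $t$ drawn from at most $M$ objects is at most $(e(M+t)/x)^x$, both for $x=t$ and for $x=M$.*

(b) *Let $A,K\ge1$. Choose, for each $j\ge J$, a multiset of size at most $Ak/2^j$ from at most $Kk$ objects. The number of choices is $2^{O((Ak/\Delta)(J+\log K))}$.*

*Proof.* The count in (a) is at most $\binom{a+b}{b}$, where $a=\lfloor M\rfloor$ and $b=\lfloor t\rfloor$. This equals $1$ if $b=0$. Otherwise it is at most $(e(a+b)/b)^b$, which increases in both variables. The other bound is symmetric. For (b), part (a) bounds the logarithm of the number of choices for $j$ by $O((Ak/2^j)(j+\log K))$. Sum over $j\ge J$. ∎

We use the following exchange twice. It is the exchange underlying [3, 13].

**Lemma 2.** *Consider a feasible solution with clusters $(o_i,C_i)$ and a set $I'$ of its indices. Suppose that each $i\in I'$ is given a facility $y_i$ and a client set $D_i$ such that:*

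- *the $y_i$ are distinct and are not centers of the solution;*
- *$|D_i|=|C_i|\le U_{y_i}$;*
- *the $D_i$ are disjoint from each other and from $\bigcup_{i'\in I'}C_{i'}$.*

*Fix bijections $\varphi_i:D_i\to C_i$. Replace each cluster $i\in I'$ by $(y_i,D_i)$. In every other cluster, replace each client $z\in D_i$ by $\varphi_i(z)$. The resulting solution is feasible.*

*Proof.* Every client is still assigned exactly once, the centers are distinct, and no cluster changes size. ∎

### 1.3 Related Work

Charikar and Panigrahy [6] gave the first constant-factor approximation for uncapacitated sum of radii. Random partitions are used in the quasi-polynomial algorithms of Gibson et al. [10] and in the PTAS of Grandoni, Gupta and Yadav [11]. For uniform capacities, constant ratios were known in time $2^{O(k\log k)}\cdot\mathrm{poly}(n)$ [3, 13]. Further FPT algorithms and lower bounds appear in [14]. General monotone symmetric norms of the radii were studied in [9]. The maximum norm gives capacitated $k$-center, which has a polynomial-time constant-factor approximation [2].

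Our partition and its analysis adapt those of Călinescu, Karloff and Rabani [4] and Fakcharoenphol, Rao and Talwar [7] to a scale that varies with location. Our landmarks form a density net in the sense of Chan, Dinitz and Gupta [5]. Adamczyk et al. [1] combine a small set of representative points, a tree embedding and dynamic programming for capacitated $k$-median.

Sections 2 and 3 locate the large and small clusters. Section 4 computes a solution and proves both theorems.

## 2 Large Clusters

This section proves the following statement.

**Lemma 3.** *A cheap guess produces a pair $(b_w,\rho_w)$, with $b_w\in F$, for every large cluster $w$, such that some feasible solution has these properties. Its small clusters are those of the optimum, and each large cluster $w$ lies in $B(b_w,14\rho_w)$.*

### 2.1 Algorithm Description

We maintain a sequence $Q$ of facilities, called *probes*, and a list $\mathcal A$. The first entry of $\mathcal A$ is a symbol $\bot$. The later entries are *anchors*, which are pairs $(a,\rho)$ consisting of a probe and a radius.

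The *type* of a facility $y$ is the anchor $(a,\rho)$ of smallest radius with $d(y,a)\le4\rho$. Ties go to the earlier anchor. If there is no such anchor, the type is $\bot$. When an anchor is appended, a type either stays the same or becomes the new anchor.

The algorithm is controlled by guessed advice.

**Algorithm 1.** Start with $Q$ empty and $\mathcal A=(\bot)$. For each round $j=J+1,\dots,\lfloor\log_2(3k)\rfloor$, scan $\mathcal A$ from its beginning, including entries appended during the scan. At entry $\alpha$, repeat the following steps for as long as the advice specifies.

1. Among facilities $y$ of type $\alpha$ with $d(y,Q)>4\cdot2^j$, choose one maximizing $\mathrm{fill}_j(y)$.
2. Append $y$ to $Q$.
3. If the advice specifies a class $j'>j$ for this probe, append $(y,2^{j'})$ to $\mathcal A$.

### 2.2 Analysis

We define the correct advice while marking some clusters as replaced. A large cluster $i$ is *pending* if it has not been replaced and $d(o_i,Q)>4\rho_i$.

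In round $j$, the advice continues at entry $\alpha$ exactly when some pending cluster $i$ of class $j$ has a center of type $\alpha$. That center is eligible in Step 1. Hence the probe $y$ exists and $\mathrm{fill}_j(y)\ge|C_i|$. We apply the first of the following cases that holds.

- **Waste.** The facility $y$ is an optimal center, or $P_j(y)$ meets an optimal cluster of class at most $j$. We do nothing more.
- **Anchor.** The set $P_j(y)$ meets a cluster $w$ that has no anchor yet. Its class exceeds $j$. We append $(y,\rho_w)$ as the anchor of $w$.
- **Replacement.** We mark $i$ as replaced, set $y_i=y$, and choose $D_i\subseteq P_j(y)$ of size $|C_i|$.

The anchor of $w$ is within $\frac32\rho_w$ of $o_w$. It is created before the round of $w$'s class, and $w$ is never pending afterward. Thus a cluster with an anchor is never replaced.

**Claim 1.** *There are at most $3k$ probes, and no cluster is pending at the end.*

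*Proof.* Probes are distinct, so at most $k$ are optimal centers. Suppose that two probes, in rounds $j_1\le j_2$, are wasted by meeting the same cluster. This cluster has class at most $j_1$. The distance between the probes is then at most $2^{j_1}+2\cdot2^{j_1}+2^{j_2}\le4\cdot2^{j_2}$, contrary to Step 1. So at most $2k$ probes are wasted. Each remaining probe anchors or replaces a different cluster.

The set of pending clusters only shrinks, and a type can change only to a newly appended anchor. Therefore, once round $j$ leaves an entry, no pending cluster of class $j$ has that type again. At the end of the round, no cluster of class $j$ is pending. ∎

**Claim 2.** *The correct advice is a cheap guess.*

*Proof.* A *run* is the nonempty sequence of probes made at one entry in one round. The last probe of a run in round $j$ either ends the pending status of a class-$j$ cluster or creates an anchor for a cluster of higher class. By (1), round $j$ has at most $3k/2^j$ runs.

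Number the probes consecutively. The execution is determined by the following three sets for each $j$:

- the positions in $\mathcal A$ at which round $j$ has a run;
- the numbers of the last probes of these runs;
- the numbers of the probes that create anchors of radius $2^j$.

Each is a set of at most $3k/2^j$ elements from a universe of size at most $3k$. Apply Lemma 1(b). ∎

*Proof of Lemma 3.* The facilities $y_i$ are distinct and are not optimal centers. The sets $D_i$ are disjoint by the separation in Step 1. They meet only clusters with anchors, which are large and never replaced. So Lemma 2 applies and leaves the small clusters unchanged.

Suppose that $z\in C_w\cap D_i$, where $i$ has class $j$. Then $2^j\le\rho_w/2$ and $d(o_w,y_i)\le\frac32\rho_w$. When $y_i$ was chosen, the anchor of $w$ already existed and was within $3\rho_w$ of $y_i$. The common type of $y_i$ and $o_i$ was therefore an anchor of radius at most $\rho_w$. Hence $d(y_i,o_i)\le8\rho_w$, and
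$$d(o_w,\varphi_i(z))\le\tfrac32\rho_w+8\rho_w+\tfrac12\rho_w=10\rho_w .$$
By Claim 1, the center of an unreplaced large cluster $w$ is within $4\rho_w$ of a probe. A replaced cluster is centered at a probe and has radius at most $\rho_w$. In both cases the cluster lies in $B(b_w,14\rho_w)$ for some $b_w\in Q$.

Finally, guess the multiset of these probes for each class. This is cheap by Lemma 1(b). ∎

## 3 Small Clusters

In this section, $(o_i,C_i)$ denotes the solution from Lemma 3.

**Lemma 4.** *A cheap guess produces a set $N\subseteq F$ of size at most $k\cdot2^{O(J^2)}$ with the following property. In some feasible solution, every cluster $i$ lies in $B(v_i,64\rho_i)$ for some $v_i\in N$.*

### 3.1 Algorithm Description

The *territory* of a facility $y$ is the large cluster $w$ of smallest $\rho_w$ with $d(y,b_w)\le15\rho_w$, with fixed tie-breaking. If there is none, its territory is $\bot$.

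For each class $j\in\{0,\dots,J\}$ we build a forest. Order the facilities by nonincreasing $\mathrm{fill}_j$, and let $Y_{j-1}=F$. For $\ell=j,\dots,J$, obtain $Y_\ell$ by scanning $Y_{\ell-1}$ in this order. Keep a facility if its distance from every facility already kept exceeds $4\cdot2^\ell$.

The nodes at level $\ell$ are the pairs $(y,\ell)$ with $y\in Y_\ell$. If $y\in Y_\ell$, the parent of $(y,\ell-1)$ is $(y,\ell)$. Otherwise its parent is $(y',\ell)$, for an earlier $y'\in Y_\ell$ within distance $4\cdot2^\ell$ of $y$. At level $J+1$ there is one root for each territory. The parent of $(y,J)$ is the root for the territory of $y$. Children are listed in the order of their facilities.

Consequently, if $(y',\ell)$ is an ancestor of the leaf $(y,j-1)$, then
$$\mathrm{fill}_j(y')\ge\mathrm{fill}_j(y),\qquad d(y,y')\le8\cdot2^\ell. \tag{2}$$

**Algorithm 2.** For $j=0,\dots,J$, select all roots of the forest for $j$. Then, for $\ell=J,J-1,\dots,j$:

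1. Guess a multiset of at most $5k/\Delta$ selected nodes at level $\ell+1$.
2. For each selected node at level $\ell+1$, let $t\ge0$ be its multiplicity. Select its first $(t+1)\Delta$ children, or all its children if it has fewer.

Output the set $N$ consisting of all $b_w$ and all facilities of selected nodes.

### 3.2 Analysis

There are at most $k+1$ roots. If $m$ nodes are selected at one level, at most $\Delta m+5k$ are selected at the next. Each level therefore has at most $k(2\Delta)^{J+2}$ selected nodes, and $|N|\le k\cdot2^{O(J^2)}$.

The algorithm guesses $O(J^2)$ multisets. By Lemma 1(a), each has $2^{O(kJ^2/\Delta)}$ possibilities. Together they form a cheap guess.

*Proof of Lemma 4.* We define the correct guesses and the replacements $(y_i,D_i)$ in increasing order of class. Suppose that the classes below $j$ have been treated.

**The guesses.** Call a node $(y,\ell)$, with $j\le\ell\le J$, *blocked* if one of the following holds:

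- $y$ is a center of the solution;
- $P_j(y)$ meets a cluster of class at most $\ell$;
- $P_j(y)$ meets a set $D_i$ chosen for an earlier class.

Each client set in the last two conditions has diameter at most $2\cdot2^\ell$. If it met both $P_j(y)$ and $P_j(y')$, we would have $d(y,y')\le4\cdot2^\ell$. It therefore blocks at most one node at level $\ell$. In total, at most $3k$ nodes per level are blocked.

For a node $X$ at level $\ell+1$, let $m(X)$ count the class-$j$ clusters $i$ whose leaf $(o_i,j-1)$ is below $X$. Set $\mathrm{need}(X)=0$ if $m(X)=0$. Otherwise set
$$\mathrm{need}(X)=m(X)+1+\#\{\text{blocked children of }X\}.$$
These numbers sum to at most $5k$ on each level. Give every selected node $X$ multiplicity $\lfloor\mathrm{need}(X)/\Delta\rfloor$. Then either all its children or at least $\mathrm{need}(X)$ of them are selected.

**The replacements.** After these selections, keep a class-$j$ cluster $i$ if $o_i$ is within $8\cdot2^j$ of a facility selected for some class at most $j$. We replace every other class-$j$ cluster.

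For such a cluster $i$, the level-$j$ ancestor of its leaf is not selected, by (2). Let $X$ be the last selected node on the path from the root to that leaf, and let $\ell+1$ be its level. The next node on the path is not selected. So $X$ has at least $\mathrm{need}(X)$ selected children, all of which precede that node. By (2), their facilities have $\mathrm{fill}_j$ at least $|C_i|$.

At least $m(X)$ of these children are unblocked and do not repeat the facility of $X$. Give each cluster whose path leaves the selection at $X$ a different such child $(y_i,\ell)$. Choose $D_i\subseteq P_j(y_i)$ of size $|C_i|$.

**Feasibility.** Each chosen child is the highest node of its facility in this forest. The facilities chosen for class $j$ are therefore distinct members of $Y_j$, and their sets $D_i$ are disjoint.

Since the chosen nodes are unblocked, these sets avoid all earlier sets $D_{i'}$, and the $y_i$ are not centers. Also, $y_i$ differs from every earlier $y_{i'}$, since otherwise $P_j(y_i)$ would contain the nonempty set $D_{i'}$.

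If $D_i$ meets $C_w$, then $w$ has class greater than $\ell\ge j$. If $w$ is small, then $d(o_w,y_i)\le\frac32\rho_w$, so $w$ is kept when its class is treated. Large clusters are not replaced in this section. Thus Lemma 2 applies to all these replacements simultaneously.

**Distances.** Let $z\in C_w\cap D_i$, so that $\rho_w\ge2^{\ell+1}$. If $\ell<J$, going through the facility of $X$ gives
$$d(o_i,y_i)\le8\cdot2^{\ell+1}+4\cdot2^{\ell+1}\le12\rho_w .$$
If $\ell=J$, then $w$ is large and $d(y_i,b_w)\le2^j+14\rho_w\le15\rho_w$. The territory of $y_i$ is therefore a large cluster $u$ with $\rho_u\le\rho_w$. The level-$J$ ancestor of $o_i$ has the same territory. Hence
$$d(o_i,y_i)\le8\Delta+30\rho_u\le34\rho_w .$$
In both cases $d(z,\varphi_i(z))\le34\rho_w+2\cdot2^j\le35\rho_w$.

A kept small cluster $w$ now lies within $44\rho_w$ of a point of $N$. A large cluster lies in $B(b_w,49\rho_w)$. A replaced cluster lies in $B(y_i,\rho_i)$. ∎

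## 4 From Candidates to a Solution

Fix the set $N$ and the solution from Lemma 4. We call the points of $N$ *candidates*. Put $R_i=64\rho_i$, so that cluster $i$ lies in $B(v_i,R_i)$ and $\sum_iR_i\le192k$.

### 4.1 Algorithm Description

**Local scales and landmarks.** Let $s=\lceil|N|\Delta/k\rceil$. Its harmonic number satisfies $H_s=O(J^2)$. For $v\in N$, let $h(v)$ be the smaller of $\Delta$ and the least radius at which a ball around $v$ contains $s$ candidates. If $|N|<s$, put $h(v)=\Delta$. Then
$$|h(u)-h(v)|\le d(u,v),$$
and fewer than $s$ candidates are at distance less than $h(v)$ from $v$.

Scan the candidates with $h(v)<\Delta$ in nondecreasing order of $h$. Make $v$ a *landmark* if $B(v,h(v))$ is disjoint from the corresponding balls of earlier landmarks. Each such ball contains at least $s$ candidates, so there are at most $k/\Delta$ landmarks. Every candidate with $h(v)<\Delta$ is within $2h(v)$ of a landmark.

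**Random partitions.** Choose a uniformly random order of $N$ and an independent uniform $\beta\in[1/8,1/4]$. For $t=0,\dots,J$, define a partition $\Pi_t$ of all points. A point $x$ is captured by the first candidate $u$ with
$$d(x,u)\le\beta h(u)/2^t .$$
The points captured by one candidate form a part. Uncaptured points form singleton parts.

The parts of $\Pi_0$ are the *cells*. They have diameter at most $\Delta/2$. Let $\mathcal L$ be the laminar family consisting of the parts of the common refinement of $\Pi_0,\dots,\Pi_t$, for all $t$. The *weight* $\omega(X)$ of a set $X$ is the smallest power of two that is at least its diameter. Retain $X\in\mathcal L$ if no strictly larger member of $\mathcal L$ containing it has the same weight. All cells are retained, and weights at least halve along chains of retained sets.

**Stations and groups.** A *station* is a pair $(a,L)$ with $a\in N$ and $L$ a power of two. Given a set of stations, assign each cell to a station of smallest $L$ for which the cell is contained in $B(a,5L)$.

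The union of the cells assigned to a station is a *group* $G$, and we write $(a_G,L_G)$ for that station. The unassigned cells form one further group $G_0$.

Each group has a tree. Its root represents the whole group, and the root's children are its cells. The other retained sets appear below them, ordered by inclusion. Finally, each point has its own leaf, attached to the smallest retained set containing it.

**Plans.** A *plan* gives each open facility one of two kinds of role. Let $G$ be the facility's group.

- The facility may be *placed* at a non-leaf node $X$ of the tree of $G$ that contains it. It may then serve any client in $X$.
- If $G\ne G_0$, it may be a *carrier of level $L$*, where $L\ge L_G$ is a power of two. It may then serve every group $G'\ne G_0$ with $L_{G'}\le L$ and $d(a_G,a_{G'})\le12L$.

A carrier of level $L$ has radius at most $22L$. Its service area includes its own group and grows with $L$. A plan is *feasible* if all clients can be assigned within these service areas and the capacities. Its *weight* is the sum of $\omega(X)$ over all placements at non-root nodes $X$.

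From now on, order all facilities by nonincreasing capacity, with fixed tie-breaking. A facility in a node $X$ is *above* $X$ if it is a carrier or is placed at a proper ancestor of $X$. A plan is *normal* if:

- for every node $X$, the facilities above $X$ form a prefix of the facilities in $X$;
- in every group, the levels of the carriers are nonincreasing in this order.

Let $A=cJ^2$, for a sufficiently large absolute constant $c$.

**Algorithm 3.**

1. Compute the landmarks and the random partitions.
2. Create a station $(a,2^j)$ for every landmark $a$ and every $0\le j<J$. For each $j\ge J$, guess at most $Ak/2^j$ stations of radius $2^j$. Form the groups and their trees.
3. Guess the multiset of carrier levels in each group, using at most $Ak/2^j$ carriers of level $2^j$ overall. Let $q_G$ be the number of carriers in $G$. Also guess nonnegative integers $\kappa_G,W_G$ with
$$\sum_G(q_G+\kappa_G)\le k,\qquad \sum_GW_G\le32Ak.$$
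4. Make the first $q_G$ facilities of $G$ carriers, with the guessed levels in nonincreasing order.
5. In each group, extend these carriers to a normal plan. Use at most $\kappa_G$ placements, at most $q_G$ of them at the root, and weight at most $W_G$. Maximize the number of clients that the placed facilities can serve.
6. Test the resulting plan by maximum flow. If it is feasible, record the assignment.

### 4.2 Analysis

For cluster $i$, let $t_i$ be the first $t$ such that either $R_i>h(v_i)/2^{t+3}$ or $\Pi_t$ splits $B(v_i,R_i)$. The first condition holds at $t=J$, so $t_i$ exists.

If $t_i=0$, call the cluster *outer*. Let $L_i$ be the smallest power of two that is at least $\max\{R_i,h(v_i)\}$.

Otherwise, call it *inner*. It lies in one part of the common refinement of $\Pi_0,\dots,\Pi_{t_i-1}$. Let $X_i$ be the retained set of the same weight that contains this part.

**Lemma 5.** *With probability at least $1/2$,*
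$$\sum_{i\text{ outer}}L_i+\sum_{i\text{ inner}}\omega(X_i)\le Ak. \tag{3}$$

*Proof.* Fix a cluster and write $v=v_i$, $R=R_i$ and $h=h(v)$. Define $\lambda=\max\{R,h/2^{t_i}\}$. We show that the cluster contributes at most $3\lambda$ to (3), and that $\mathbb E[\lambda]\le40RH_s$. Both statements are immediate if $R>h/8$, so assume $R\le h/8$.

Call a candidate $u$ *relevant* if $d(u,v)\le R+h(u)/4$. Only relevant candidates can capture a point of $B(v,R)$. For such a candidate, the inequality $h(u)\le h+d(u,v)$ gives $d(u,v)\le h/2$. Hence there are fewer than $s$ relevant candidates, and each satisfies
$$h/2\le h(u)\le3h/2.$$

An outer cluster contributes at most $2\lambda$. For an inner cluster, all of $B(v,R)$ is captured in $\Pi_{t_i-1}$, since $v$ itself could capture it. The ball is not split, so it belongs to the part of one relevant candidate $u$. That part has diameter at most $h(u)/2^{t_i}\le\frac32\lambda$. Thus $\omega(X_i)\le3\lambda$.

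For relevant $u$, define
$$\tau_u=\frac{d(u,v)-R}{h(u)},\qquad I_u=[\tau_u,\tau_u+4R/h).$$
Consider an index $t$ with $R\le h/2^{t+3}$. Let $u$ be the first relevant candidate in the random order with $\tau_u\le\beta/2^t$. It exists because $\tau_v<0$. No earlier candidate captures any point of the ball. Unless $\beta/2^t\in I_u$, the candidate $u$ captures the whole ball.

List the relevant candidates as $u_1,u_2,\dots$ in nondecreasing order of $\tau$. For any fixed $\beta$ with $\beta/2^t\in I_{u_m}$, the candidate $u_m$ is this first candidate with probability at most $1/m$. Therefore
$$\Pr[\Pi_t\text{ splits }B(v,R)]\le\sum_m\frac1m\Pr[\beta/2^t\in I_{u_m}].$$
The variable $\beta/2^t$ has density $2^{t+3}$ on $[2^{-t-3},2^{-t-2}]$. These intervals have disjoint interiors for different $t$. Also, $\lambda\le8R$ whenever $R>h/2^{t_i+3}$. It follows that
$$\mathbb E[\lambda]\le8R+\sum_m\frac1m\sum_t\frac h{2^t}\Pr[\beta/2^t\in I_{u_m}]
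\le8R+H_s\cdot8h\cdot\frac{4R}h\le40RH_s.$$
The expected left side of (3) is thus $O(kJ^2)$. Markov's inequality finishes the proof. ∎

Assume (3) from now on. In Step 2, take the stations $(v_i,L_i)$ of the outer clusters with $L_i\ge\Delta$. By (3), this is an allowed guess.

**Claim 3.** *Make the center of each outer cluster $i$ a carrier of level $L_i$, and place the center of each inner cluster $i$ at $X_i$. This is a feasible plan.*

*Proof.* Only the outer clusters need an argument. Each has a station $(a,L_i)$ with $d(a,v_i)\le2L_i$. For $L_i\ge\Delta$, it was guessed. For $L_i<\Delta$, we have $h(v_i)\le L_i<\Delta$, and a landmark provides it.

Suppose that a cell captured by $u$ contains a point of this cluster. Then
$$h(u)\le h(v_i)+R_i+h(u)/4.$$
Hence $h(u)\le8L_i/3$, and the cell has diameter at most $4L_i/3$. The same diameter bound is trivial for singleton cells. Every cell meeting the cluster is therefore contained in $B(a,5L_i)$. It belongs to a group other than $G_0$ whose station has radius at most $L_i$.

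If the center is in $G$ and a client is in $G'$, then $d(a_G,a_{G'})\le5L_i+2R_i+5L_i\le12L_i$. So the carrier may serve that client. ∎

We next make this plan normal. A high-capacity facility may already serve nearby clients, so we cannot simply give it a different role. The following lemma lets the facility it displaces help with those clients.

**Lemma 6.** *Consider a feasible plan and a node $X$, and call some prefix of the facilities in $X$ reserved. Let $E$ be a set of $q$ open, non-reserved facilities in $X$. Suppose that either $X$ is a root and $E$ is its set of carriers, or all members of $E$ are placed at the parent of $X$. Suppose also that every other open, non-reserved facility in $X$ is placed at $X$ or below it.*

*Then we can transfer the roles of $E$ to the first $q$ non-reserved facilities in $X$, with larger service areas going to earlier facilities. This creates at most $q$ new placements at $X$, preserves feasibility, and does not increase the number of open facilities. Only non-reserved facilities in $X$ are affected.*

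*Proof.* Let $T=\{g_1,\dots,g_q\}$ be the first $q$ non-reserved facilities, in order. If some $g\in T$ is closed, choose $f\in E\setminus T$. Since $U_g\ge U_f$, we can move the role and clients of $f$ to $g$, close $f$, and update $E$. Repeat until all of $T$ is open.

The service areas of $E$ are nested and contain $X$. List $E$ as $f_1,\dots,f_q$, from largest area to smallest. Give $g_m$ the role of $f_m$, discarding any earlier role of $g_m$. Place the facilities of $E\setminus T$ at $X$. If $X$ is a leaf, then $E=T$ and there are none.

We now reassign the clients of $E\cup T$. List the clients outside $X$, starting with those of $f_1$, then those of $f_2$, and so on. Use this list to fill $g_1,g_2,\dots$ to capacity. For every $m$,
$$U_{f_1}+\dots+U_{f_m}\le U_{g_1}+\dots+U_{g_m}.$$
So a client of $f_m$ goes to some $g_{m'}$ with $m'\le m$, whose service area contains it.

The remaining clients of $E\cup T$ lie in $X$, and every facility of $E\cup T$ may now serve them. They fit because the total load and total capacity of $E\cup T$ are unchanged. ∎

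**Lemma 7.** *There is a feasible normal plan with at most $k$ open facilities and weight at most $32Ak$. In each group, its carrier levels are those of Claim 3, and the number of placements at the root is at most the number of carriers.*

*Proof.* Apply Lemma 6 at each root, with no reserved facilities and with $E$ equal to its carriers. Then process the other nodes from top to bottom.

At a node $X$ with parent $X'$, reserve the facilities in $X$ that are above $X'$. They form a prefix in $X$, because the facilities above $X'$ form a prefix in $X'$. Apply Lemma 6 with $E$ equal to the facilities in $X$ placed at $X'$. Afterward, the facilities above $X$ form a prefix. The prefixes at previously processed nodes are unchanged. The final plan is therefore normal.

Charge each new placement at a root to a distinct carrier role. Charge every other new placement to a distinct placement at its parent. Each original role then starts a chain with at most one new placement at each lower depth.

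Weights at least halve below the cells. An inner cluster consequently accounts for weight at most $2\omega(X_i)$. A carrier of level $L_i$ in $G$ accounts for at most one root placement. Since cells of $G$ have weight at most $16L_G$, it accounts for weight at most $32L_G\le32L_i$. Now use (3). ∎

**Lemma 8.** *Step 5 can be carried out in time polynomial in $n$ and $J$.*

*Proof.* Consider a non-root node $X$ and suppose that exactly its first $a$ facilities are above it. Let $V(X,a,\kappa,W)$ be the largest number of clients that can be served by placements at $X$ or below. We require normality in this subtree, at most $\kappa$ placements, and weight at most $W$. At a leaf the value is zero.

Let $X_1,\dots,X_m$ be the children of $X$. The first $a$ facilities of $X$ induce a prefix of length $a_e$ in each $X_e$. By normality, the facilities of $X_e$ placed at $X$ occupy positions $a_e+1,\dots,a'_e$, for some $a'_e\ge a_e$. Let $c_e(a'_e)$ be their total capacity.

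These facilities can serve any client in $X$. Hence $V(X,a,\kappa,W)$ is the maximum of
$$\min\Big\{|P\cap X|,\ \sum_e\big(V(X_e,a'_e,\kappa_e,W_e)+c_e(a'_e)\big)\Big\}$$
subject to
$$\sum_e(\kappa_e+a'_e-a_e)\le\kappa,\qquad
\sum_e\big(W_e+(a'_e-a_e)\,\omega(X)\big)\le W.$$
Both budgets are polynomially bounded integers. We compute the maximum by processing the children one at a time, recording the budgets used.

At the root, take $a=q_G$, charge no weight for root placements, and add a counter enforcing $\sum_e(a'_e-a_e)\le q_G$. ∎

*Proof of Theorems 1 and 2.* Run the three algorithms for every scaling and every guess. Return the recorded solution with the smallest objective value. Include an assignment to the $k$ largest facilities as a fallback, so that the output is always feasible.

**Feasibility on the correct branch.** Take the correct scaling and the guesses of Lemmas 3 and 4. With probability at least $1/2$, inequality (3) holds. Choose the stations as above, and let Step 3 guess the carrier levels, placement counts and weights of the plan in Lemma 7.

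Step 4 then reproduces that plan's carriers. In each group, the placements found in Step 5 can serve at least as many clients as the placements of that plan. A carrier's service area is a union of entire groups, so only the number of clients left in each group matters. Step 6 therefore succeeds.

**Cost.** The open facilities on this branch are of three kinds.

- There is one carrier for each outer cluster $i$, with radius at most $22L_i$.
- Each root placement can be matched to a distinct carrier of its group. If that carrier has level $L_i$, the placed facility has radius at most $10L_i$.
- All other radii are at most $\Delta/2$, and their sum is at most $32Ak$.

By (3), the sum of the radii is at most $64Ak=O(J^2)\sum_i r_i^\star$.

Now let $\|\cdot\|$ be a monotone symmetric norm. Averaging all permutations of $r^\star$ gives a constant vector with entries at least $1/2$. Thus $\|\mathbf 1\|\le2\|r^\star\|$. By (1), each outer cluster satisfies
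$$L_i\le\max\{R_i,\Delta\}\le128r_i^\star+64+\Delta.$$
Applying the triangle inequality to the three kinds of facilities bounds the norm of our radii by
$$32\big(128\|r^\star\|+(64+\Delta)\|\mathbf 1\|\big)+\tfrac\Delta2\|\mathbf 1\|=O(\Delta)\|r^\star\|.$$

**Running time.** The guesses in Sections 2 and 3 are cheap. The guess in Step 2 is cheap by Lemma 1(b), with $A=O(J^2)$ and $K=2^{O(J^2)}$.

There are at most $M=(J+2A)k/\Delta$ groups other than $G_0$. The carriers of levels below $\Delta$ form a multiset of size at most $k$ drawn from at most $MJ$ pairs of a group and a level. Lemma 1(a), with $x=MJ$, bounds the number of choices by $2^{O(MJ^2)}=2^{O(kJ^4/\Delta)}$. Lemma 1(b) covers the higher levels.

The vectors $(\kappa_G)$ and $(W_G)$, excluding $G_0$, are multisets of size $O(Ak)$ drawn from at most $M$ groups. They have $2^{O(MJ)}$ possibilities. The two values for $G_0$ contribute a polynomial factor.

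The total running time is therefore $2^{c'kJ^4/2^J}\cdot\mathrm{poly}(n,J)$, for an absolute constant $c'$. We may assume $\delta\ge1/(2k)$, since this value already gives polynomial time. Choose the least $J\ge3$ with $c'J^4/2^J\le\delta$. Then
$$J=O(\log(1/\delta)),\qquad \Delta=O(\delta^{-1}\log^4(1/\delta)),$$
which proves both theorems. ∎
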